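\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Sa}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title[Lipschitz portfolio maps and continuous time]{Cover's universal portfolio, Lipschitz portfolio maps and the passage to continuous time}
\author{Claude}
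\date{Autonomous unpublished manuscript}

\begin{abstract}
Cuchiero, Schachermayer and Wong extended Cover's theorem to Lipschitz functions of the market weights in discrete time, but turned to smoother, functionally generated portfolios in continuous time. We ask what becomes of the best \emph{retrospectively chosen} Lipschitz portfolio when a fixed horizon is divided into $N$ trading periods and $N\to\infty$. For a non-degenerate diffusion market with locally Lipschitz covariance, the answer depends on the number of stocks. Almost surely, the logarithmic wealth converges for two stocks, is of exact order $\log\log N$ for three stocks, and is of exact order $\log N$ for four or more. We find the corresponding order for every concave modulus of continuity imposed on the derivative of the portfolio maps. For stationary ergodic markets with bounded drift and bounded, Lipschitz, uniformly elliptic covariance in logarithmic coordinates, this gives an integral test on the modulus which is necessary and sufficient for Cover's theorem in continuous time.
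\end{abstract}

\maketitle

\section{Introduction}

In \cite{CSW} C.~Cuchiero, W.~Schachermayer and T.-K.~L.~Wong linked T.~Cover's universal portfolio \cite{C91} with the stochastic portfolio theory of R.~Fernholz \cite{F02}. Their investor observes the market weights
\[
\mu_t=(\mu_t^1,\dots,\mu_t^d)
\]
of $d$ stocks, which lie in the open simplex $\Delta^d$, and invests according to a \emph{portfolio map} $\pi(\mu_t)$. They showed that an average over a suitable compact class of maps grows, in the long run, as fast as the member of the class which is best in hindsight.

The class changes halfway through that paper. In \emph{discrete} time it is the set $\LL^M$ of $M$-Lipschitz maps with weights at least $1/(Md)$. In \emph{continuous} time it consists of maps generated by concave functions of class $C^{2,\alpha}$, because their wealth can be defined without stochastic integration. In a diffusion model, however, every Lipschitz map has a well defined wealth process, and this process is the limit of its discrete time counterparts. It is therefore natural to ask whether the \emph{best} map in $\LL^M$ also has a limiting wealth as the trading dates become dense, and, if not, how much additional regularity is needed.

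\subsection{Summary of the main results}

Fix a horizon $T$ and divide it into $N$ periods of equal length. Let $V_T^{*,N}$ be the wealth, relative to the market, of the map in $\LL^M$ which performs best over these periods. We write $x_N\asymp y_N$ if the lower and upper limits of $x_N/y_N$, which may be random, lie in $(0,\infty)$.

\begin{theorem}\label{th:intro}
Let the market weights follow a non-degenerate diffusion with locally Lipschitz covariance, as in Assumption \ref{ass:local}. For all $T>0$ and $M>1$ the following holds almost surely as $N\to\infty$.
\begin{enumerate}
\item[(i)] If $d=2$, then $\log V_T^{*,N}$ converges to a finite limit.
\item[(ii)] If $d=3$, then $\log V_T^{*,N}\asymp\log\log N$.
\item[(iii)] If $d\geq4$, then $\log V_T^{*,N}\asymp\log N$.
\end{enumerate}
\end{theorem}

The wealth of long-only investors who do not look ahead stays bounded in probability as $N\to\infty$. With three or more stocks, hindsight within $\LL^M$ therefore becomes infinitely valuable on every time interval, however short.

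Theorem \ref{th:intro} is one case of a general formula. Let $\LL^{M,\omega}$ consist of the maps in $\LL^M$ whose derivative has modulus of continuity $M\omega$, where $\omega$ is concave. The choice $\omega\equiv1$ stands for $\LL^M$ itself (see Definition \ref{def:class}). For $0<r\leq1$ and $0\leq\delta\leq1$ put
\begin{equation}\label{eq:Lambda}
g(r)=\begin{cases}1/r,&d=2,\\ \log(e/r),&d=3,\\ 1,&d\geq4,\end{cases}
\qquad\qquad
\Lambda(\delta)=\int_\delta^1\frac{\omega(r)}{r\,g(r)}\,dr .
\end{equation}
Under the assumptions of Theorem \ref{th:intro}, the best logarithmic wealth in $\LL^{M,\omega}$ converges if $\Lambda(0)<\infty$, and is of exact order $\Lambda(1/N)$ otherwise (Theorem \ref{th:fixed}). This decides for which of these classes Cover's theorem holds in continuous time.

\begin{theorem}\label{th:intro2}
Let the market be stationary and ergodic with uniformly regular coefficients, as in Assumption \ref{ass:global}, and let $M>1$. In continuous time, let $V^*_T$ be the best wealth in hindsight in $\LL^{M,\omega}$, and let $V_T(\nu)$ be the wealth of the universal portfolio for a probability measure $\nu$ with full support on $\LL^{M,\omega}$. If $\Lambda(0)<\infty$, then
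\[
\lim_{T\to\infty}\frac1T\log V_T^*=\lim_{T\to\infty}\frac1T\log V_T(\nu)\qquad\text{a.s.},
\]
and as $M\to\infty$ this rate tends to that of the long-only log-optimal portfolio. If $\Lambda(0)=\infty$, then $V_T(\nu)<\infty=V_T^*$ a.s.\ for every $T>0$.
\end{theorem}

For example, with four or more stocks a modulus behaving like $(\log 1/r)^{-\gamma}$ near zero passes the test exactly when $\gamma>1$. With three stocks the same is true of $(\log\log 1/r)^{-\gamma}$. With two stocks the test is always passed.

Let us compare this with earlier work. Universal portfolios in continuous time go back to F.~Jamshidian \cite{J92} for constant weights, and L.~Wong \cite{W15} treated functionally generated portfolios in discrete time. The closest result to Theorem \ref{th:intro2} is due to A.~Allan, C.~Cuchiero, C.~Liu and D.~Pr\"omel \cite{ACLP}. Using rough paths, they removed the gradient structure required in \cite{CSW} and obtained the equality of the three growth rates for maps of class $C^{2+\alpha}$. Part of their theory is model-free, whereas our statements hold almost surely in diffusion models.

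The underlying object is the \emph{stochastic current} $f\mapsto\int f(X)\,dX$ of F.~Flandoli, M.~Gubinelli, M.~Giaquinta and V.~Tortorelli \cite{FGGT}. For Brownian motion it is known to be pathwise continuous on $C^{1,\varepsilon}$, by T.~Lyons' theory \cite{L98} or by the kernel representation of \cite{FGR}, which we also use. Propositions \ref{prop:upper} and \ref{prop:lower} locate the exact threshold between $C^{1,\varepsilon}$ and $C^1$.

The iterated logarithm has a precedent in planar winding numbers. W.~Werner \cite{W94} found the area of the set of points around which Brownian motion winds $k$ times (see also \cite{S22}). B.~Schapira and R.~Young \cite{SY} showed that the expected integral of the absolute winding number of a rescaled simple random walk is of order $\log\log N$. By Green's formula this suggests the upper bound in Theorem \ref{th:intro}(ii). It does not give the lower bound, since a bounded function need not be the curl of a Lipschitz vector field \cite{M98}.

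The lower bound is the main step of this paper. As in the matching theorem of M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady \cite{AKT}, we build a Lipschitz function by adding bumps at finer and finer scales. If the signs of the bumps are chosen for immediate gain, the gradient moves like a random walk, and keeping it bounded leaves only the square root of the correct order. We choose the signs so that they also move the gradient back towards zero \emph{along the path}. To do so we integrate a logarithmic barrier, a device familiar from interior point methods \cite{NN}, against the occupation measure of the market. We obtain exact orders but do not identify the constants.

Section \ref{sec:2} introduces the market and reduces wealth to the stochastic current. Section \ref{sec:3} treats a fixed horizon and proves Theorem \ref{th:intro}. Section \ref{sec:4} deals with long run growth rates and proves Theorem \ref{th:intro2}. Some occupation time estimates are proved in the Appendix.

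\section{The market, portfolio maps and the stochastic current}\label{sec:2}

\subsection{The market}

Let $d\geq2$ and $n=d-1$. We use the coordinates $X^i=\log(\mu^i/\mu^d)$, $i=1,\dots,n$. Thus $\mu=\Psi(X)$, where
\[
\Psi(x)=\frac{(e^{x^1},\dots,e^{x^n},1)}{1+e^{x^1}+\dots+e^{x^n}}
\]
is a diffeomorphism from $\R^n$ to $\Delta^d$ with bounded first and second derivatives.

\begin{assumption}\label{ass:local}
On a filtered probability space with an $n$-dimensional Brownian motion $W$,
\[
dX_t=\beta_t\,dt+\sqrt{a(X_t)}\,dW_t .
\]
Here $a$ is a locally Lipschitz function with values in the symmetric positive definite matrices, and $\beta$ is progressively measurable with $\int_0^T|\beta_t|^2dt<\infty$ a.s.\ for all $T$.
\end{assumption}

This covers non-degenerate Black--Scholes markets. It also covers every diffusion of the form used in \cite[Section 4]{CSW} whose covariance is locally Lipschitz and of rank $d-1$.

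We speak of the \emph{standard case} if $\beta=0$, $a$ is globally Lipschitz, and $a$ and $a^{-1}$ are bounded. In this case $c$ and $C$ denote positive deterministic constants. They may depend on $d$, $T$, $M$, $\omega$ and the bounds on $a$, but not on the law of $X_0$.

\begin{remark}\label{rem:reduction}
It suffices to prove almost sure statements about the path on $[0,T]$ and its It\^o integrals in the standard case. Indeed, let $\tau_R$ be the first time at which $|X_t|\geq R$ or $\int_0^t|\beta_u|^2du\geq R$. By Novikov's criterion and Girsanov's theorem, $\tilde W=W+\int_0^{\cdot\wedge\tau_R}a(X_u)^{-1/2}\beta_u\,du$ is a Brownian motion under an equivalent measure. Take a standard coefficient $a_R$ which agrees with $a$ on the ball of radius $R$. By pathwise uniqueness, the solution of $d\tilde X=\sqrt{a_R(\tilde X)}\,d\tilde W$ with $\tilde X_0=X_0$ agrees with $X$ up to $\tau_R$. Finally, $\PP[\tau_R>T]\to1$.
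\end{remark}

The function $g$ in \eqref{eq:Lambda} enters through the size of the path. Let $\Sa(r)$ be the closed $r$-neighborhood of $\{X_t:t\leq T\}$, and $|\Sa(r)|$ its volume. Put $r_k=2^{-k}$ and $g_k=g(r_k)$. For $r=r_k$ and $z\in r\mathbb{Z}^n$ define, suppressing $k$ in the notation,
\[
Q_z=z+(-r,r)^n,\qquad \ell_z=r^{-2}\int_0^T\one_{Q_z}(X_t)\,dt .
\]
Every point lies in at most $2^n$ of these cubes, so that $\sum_z\ell_z\leq Cr^{-2}$.

\begin{lemma}\label{lem:occ}
In the standard case the random variable
\[
\Xi=\sup_{0<r\leq1}r^{2-n}g(r)|\Sa(r)|
\]
is square integrable. If $n\geq2$, the following also hold.
\begin{enumerate}
\item[(i)] $\limsup_{r\to0}r^{2-n}g(r)|\Sa(r)|\leq C$ a.s.
\item[(ii)] $\E[\ell_z^{\kappa}]\leq C_\kappa\, g_k^{\kappa-1}\E[\ell_z]$ for every integer $\kappa\geq1$.
\item[(iii)] For a suitable $C$, the random set $\mathcal{E}$ of indices $k$ with $\sum_z\ell_z^2>Cg_kr_k^{-2}$ satisfies $\sum_{k\in\mathcal{E}}1/g_k<\infty$ a.s.
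\end{enumerate}
\end{lemma}

For Brownian motion these are classical facts about the Wiener sausage and self-intersections (see \cite{LG}). The Appendix contains a proof for our diffusions.

\subsection{Portfolio maps and their wealth}

\begin{definition}\label{def:class}
For $M>1$, let $\LL^M$ be the set of maps $\pi:\Delta^d\to\Delta^d$ which are $M$-Lipschitz for the $\ell_1$-norm and satisfy $\pi^j\geq1/(Md)$ for all $j$. A \emph{modulus} is a bounded, concave, non-decreasing function $\omega:(0,\infty)\to(0,\infty)$ such that either $\omega(0+)=0$ or $\omega\equiv1$. In the first case $\LL^{M,\omega}$ is the set of $C^1$ maps in $\LL^M$ with
\[
|D\pi(x)-D\pi(y)|\leq M\omega(|x-y|),\qquad x\neq y.
\]
In the second case $\LL^{M,\omega}=\LL^M$.
\end{definition}

These sets are compact for the uniform norm. With $t_l=lT/N$, the relative wealth in discrete and in continuous time is given by
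\[
V_T^{\pi,N}=\prod_{l=0}^{N-1}\sum_{j=1}^d\pi^j(\mu_{t_l})\frac{\mu^j_{t_{l+1}}}{\mu^j_{t_l}},
\qquad
\frac{dV_t^\pi}{V_t^\pi}=\sum_{j=1}^d\pi^j(\mu_t)\frac{d\mu_t^j}{\mu_t^j},\quad V_0^\pi=1 .
\]
The best retrospectively chosen portfolios achieve
\[
V_T^{*,N}=\max_{\pi\in\LL^{M,\omega}}V_T^{\pi,N},\qquad
V_T^*=\esssup_{\pi\in\LL^{M,\omega}}V_T^\pi .
\]

To a map $\pi$ we associate $p=(\pi^1,\dots,\pi^n)\circ\Psi$. Put $\Sigma(p)=\diag(p)-pp^\top$. It\^o's formula gives
\begin{equation}\label{eq:wealth}
\begin{split}
\log V_t^\pi&=\int_0^tp(X_u)\cdot dX_u+A_t^\pi,\\
A_t^\pi&=\log\frac{\mu_t^d}{\mu_0^d}+\frac12\int_0^t\tr\big(\Sigma(p(X_u))a(X_u)\big)du .
\end{split}
\end{equation}
The term $A_t^\pi$ is pathwise continuous in $(t,\pi)$, and hence bounded on $[0,T]\times\LL^{M,\omega}$.

\begin{lemma}\label{lem:taylor}
Put $\Delta_lX=X_{t_{l+1}}-X_{t_l}$. In the standard case, almost surely and uniformly in $\pi\in\LL^M$,
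\[
\log V_T^{\pi,N}=\sum_{l<N}p(X_{t_l})\cdot\Delta_lX+A_T^\pi+o(1).
\]
\end{lemma}

\begin{proof}
With $y=\Delta_lX$, the $l$-th factor of $V_T^{\pi,N}$ equals $\mu^d_{t_{l+1}}/\mu^d_{t_l}$ times $\pi^d+\sum_{i\leq n}\pi^ie^{y^i}$. The logarithm of this sum is $p\cdot y+\frac12y^\top\Sigma(p)y+O(|y|^3)$, uniformly in $p$.

For fixed $t\leq T$, the difference $\sum_{t_l<t}\Delta_lX\Delta_lX^\top-\int_0^ta(X_u)du$ has fourth moment $O(N^{-2})$. So it tends to zero a.s., simultaneously for all rational $t$ and for $t=T$. The functions $t\mapsto\Sigma(p(X_t))$ are bounded and equicontinuous, so the sum of the quadratic terms converges uniformly in $\pi$. The cubic terms add up to at most $C\max_l|\Delta_lX|\sum_l|\Delta_lX|^2$, which tends to zero.
\end{proof}

Let $\CC^\omega$ be the set of $1$-Lipschitz functions $f:\R^n\to[-1,1]$ which, if $\omega(0+)=0$, are also $C^1$ with $|\nabla f(x)-\nabla f(y)|\leq\omega(|x-y|)$. Concavity gives $\omega(s)\geq\omega(1)\min(s,1)$ and $\omega(Cs)\leq C\omega(s)$ for $C\geq1$. The chain rule therefore yields
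\begin{equation}\label{eq:toC}
\pi\in\LL^{M,\omega}\quad\Longrightarrow\quad p^i/C\in\CC^\omega,\quad i=1,\dots,n .
\end{equation}
Conversely, let $\chi_R\in C_c^\infty(\R^n)$ equal one on the ball of radius $R$. Since $\Psi^{-1}$ is smooth and $M>1$, there is $\epsilon_R>0$ such that
\begin{equation}\label{eq:fromC}
f\in\CC^\omega\quad\Longrightarrow\quad
\Big(\frac1d,\dots,\frac1d\Big)+\epsilon_R\,\big((\chi_Rf)\circ\Psi^{-1}\big)\,(e_1-e_d)\in\LL^{M,\omega}.
\end{equation}

\subsection{The stochastic current}

We shall integrate functions which depend on the whole path. For smooth functions this can be done as in \cite{FGGT}. Consider the standard case and fix an integer $m>n/2+1$. By Sobolev's embedding theorem, $x\mapsto\delta_x$ is a bounded Lipschitz map into the Hilbert space $H^{-m}(\R^n)$. With $X^N_u=X_{t_l}$ for $t_l\leq u<t_{l+1}$, define the continuous $H^{-m}$-valued martingales
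\[
I_t=\int_0^t\delta_{X_u}\,dX^1_u,\qquad I_t^N=\int_0^t\delta_{X^N_u}\,dX^1_u .
\]
All that we prove about them applies equally to the other coordinates of $X$.

Both are distributions supported in the range of the path, so they act on all smooth functions simultaneously. For deterministic $f$, $I_t(f)$ is the It\^o integral. The expression $I_T^N(f)=\sum_lf(X_{t_l})\Delta_lX^1$ makes sense for every $f$.

The Burkholder--Davis--Gundy (BDG) inequality in Hilbert space gives $\E\|I_T-I_T^N\|_{H^{-m}}^\kappa\leq C_\kappa N^{-\kappa/2}$ for all $\kappa\geq2$. By the Borel--Cantelli lemma the norm is a.s.\ $O(N^{-2/5})$. Multiplying $f$ by a cutoff function equal to one near the path, we obtain that a.s., for all large $N$,
\begin{equation}\label{eq:discr}
|I_T(f)-I_T^N(f)|\leq N^{-1/3}\|f\|_{C^m}\qquad\text{for all smooth }f .
\end{equation}
We put $\alpha=1/(6m)$. Then \eqref{eq:discr} allows us to replace $I^N$ by $I$ at spatial scales above $N^{-\alpha}$.

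\section{The best retrospectively chosen portfolio -- the case of a fixed horizon}\label{sec:3}

In Sections \ref{sec:upper} and \ref{sec:lower} we work in the standard case.

\subsection{The upper bound}\label{sec:upper}

We start with an estimate for a single convolution kernel. For vector valued functions, convolution is taken with the scalar product.

\begin{lemma}\label{lem:kernel}
Let $J$ be $I$ or one of the $I^N$, let $\theta>0$, and let $K$ be a smooth scalar or vector valued function vanishing outside the ball of radius $r$. There is a random variable $Z$, with $\|Z\|_{L^\kappa}\leq C_\kappa\|K\|_1$ for all $\kappa\geq2$, such that
\[
\sup_{t\leq T}\sup_{\|\varphi\|_\infty\leq1}|J_t(K*\varphi)|\leq\theta|\Sa(r)|+C\theta^{-1}\|K\|_2^2+Z .
\]
\end{lemma}

\begin{proof}
Let $\tilde X$ be $X$ or $X^N$, according to the choice of $J$. The field
\[
\sigma_t(x)=J_t(K(\cdot-x))=\int_0^tK(\tilde X_u-x)\,dX^1_u
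\]
is continuous and vanishes outside $\Sa(r)$, and $J_t(K*\varphi)=\int\sigma_t\cdot\varphi\,dx$.

The function $\psi(y)=\sqrt{\theta^2+|y|^2}-\theta$ satisfies $|y|\leq\theta\one_{\{y\neq0\}}+\psi(y)$, $|\nabla\psi|\leq1$ and $0\leq D^2\psi\leq\theta^{-1}\mathrm{Id}$. Apply It\^o's formula to $\psi(\sigma_t(x))$ and integrate in $x$. The stochastic Fubini theorem applies after stopping $X$ on leaving a large ball. We get
\[
\int|\sigma_t(x)|\,dx\leq\theta|\Sa(r)|+C\theta^{-1}\|K\|_2^2+\int_0^t\xi_u\,dX^1_u ,
\]
where $\xi_u=\int\nabla\psi(\sigma_u(x))\cdot K(\tilde X_u-x)\,dx$ is bounded by $\|K\|_1$. Let $Z$ be the maximal modulus of the last integral on $[0,T]$ and use the BDG inequality.
\end{proof}

\begin{proposition}\label{prop:upper}
Almost surely, $\sup_{f\in\CC^\omega}|I_T^N(f)|=O(1+\Lambda(1/N))$.

If $\Lambda(0)<\infty$, the It\^o integrals $\int_0^tf(X)\,dX^1$ have a version $I_t(f)$ which is continuous on $[0,T]\times(\CC^\omega,\|\cdot\|_\infty)$. Moreover, $\sup_{t,f}|I_t(f)|$ is square integrable, and $\sup_f|I^N_T(f)-I_T(f)|\to0$ a.s.
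\end{proposition}

\begin{proof}
Let $\phi$ be a smooth radial probability density supported in the ball of radius $1/2$. Put $\phi_s=s^{-n}\phi(\cdot/s)$ and $P_sf=2\phi_s*f-\phi_s*\phi_s*f$. For $f\in\CC^\omega$ and $s\leq1$ we have
\begin{equation}\label{eq:Ps}
\|f-P_sf\|_\infty\leq2s,\qquad\|P_sf\|_{C^m}\leq Cs^{-m}.
\end{equation}
For $s<r\leq1$ consider the smooth vector field
\[
K_{s,r}(x)=x\int_0^1u^{n-1}(\phi_s-\phi_r)(ux)\,du=\frac{x}{|S^{n-1}|\,|x|^n}\int_{|y|\leq|x|}(\phi_s-\phi_r)(y)\,dy .
\]
It has divergence $\phi_s-\phi_r$, vanishes for $|x|\geq r$, and is bounded by $C\max(|x|,s)^{1-n}$. Hence $\|K_{s,r}\|_1\leq Cr$. Also $\|K_{s,r}\|_2^2\leq Cs^{2-n}g(s)$ if $n\geq2$, and $\|K_{s,r}\|_2^2\leq Cr$ if $n=1$. Now
\[
P_sf-P_rf=(\phi_s-\phi_r)*(2f-\phi_s*f-\phi_r*f)=K_{s,r}*\varphi,
\]
where $\varphi=\nabla(2f-\phi_s*f-\phi_r*f)$ is bounded by $4\omega(r)$.

For $j\geq0$ take $s_j=2^{-j}$ if $n\neq2$, and $s_j=2^{1-2^j}$ if $n=2$. For $n\geq2$ put $\theta_j=s_j^{2-n}g(s_j)$ and $\omega_j=\omega(s_j)$, and note that $\theta_{j+1}\leq C\theta_j$. For $n=1$ put $\theta_j=\omega_j=\sqrt{s_j}$. Lemma \ref{lem:kernel} with $\theta=\theta_j$ yields
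\begin{equation}\label{eq:block}
\sup_{t\leq T,\,f\in\CC^\omega}|J_t(P_{s_{j+1}}f-P_{s_j}f)|\leq C(1+\Xi)\omega_j+Z_j^J,\qquad\|Z_j^J\|_{L^\kappa}\leq C_\kappa s_j .
\end{equation}
The same lemma, with $K=2\phi-\phi*\phi$ and $\theta=1$, shows that $\sup_{t,f}|I_t(P_1f)|$ is square integrable. For $n\geq2$ and $j\geq1$ we have $\int_{s_j}^{s_{j-1}}dr/(rg(r))\geq c$, while for $n=1$ the $\omega_j$ are summable. In all cases, therefore,
\begin{equation}\label{eq:sumomega}
\sum_{j\leq l}\omega_j\leq C(1+\Lambda(s_l)).
\end{equation}

Let $j_N$ and $l_N$ be the largest indices with $s_{j_N}\geq N^{-\alpha}$ and $s_{l_N}\geq1/N$. Write
\[
f=P_{s_{j_N}}f+\sum_{j=j_N}^{l_N}(P_{s_{j+1}}f-P_{s_j}f)+(f-P_{s_{l_N+1}}f)
\]
and apply $I_T^N$. By \eqref{eq:Ps} the last term contributes at most $2\max_l|\Delta_lX|$. In the first term we may replace $I_T^N$ by $I_T$ at a cost $O(N^{-1/6})$, by \eqref{eq:discr}. Since $s_{j_N}\leq2N^{-\alpha/2}$, the sum $\sum_{j\geq j_N}Z_j^{I^N}$ has $L^\kappa$-norm $O(N^{-\alpha/2})$ for every $\kappa$, so it tends to zero a.s. Consequently
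\begin{equation}\label{eq:compare}
\sup_{f\in\CC^\omega}|I_T^N(f)-I_T(P_{s_{j_N}}f)|\leq C(1+\Xi)\sum_{j=j_N}^{l_N}\omega_j+o(1).
\end{equation}
Sum \eqref{eq:block} for $J=I$ over $j<j_N$, noting that $\sum_jZ^I_j\in L^2$. Together with \eqref{eq:sumomega} and \eqref{eq:compare}, this proves the first assertion.

If $\Lambda(0)<\infty$, the right hand sides of \eqref{eq:block} for $J=I$ have a square integrable sum. Hence the continuous functions $(t,f)\mapsto I_t(P_{s_j}f)$ converge uniformly. For each $f$ the limit is the It\^o integral, because $P_{s_j}f\to f$ uniformly. The last assertion follows from \eqref{eq:compare}.
\end{proof}

\subsection{The lower bound}\label{sec:lower}

Let $n\geq2$. We first define the bumps. Fix $\chi\in C_c^\infty((-1,1)^n)$ equal to one near $[-\frac12,\frac12]^n$, and a basis $\mathcal{B}$ of the symmetric $n\times n$ matrices. At scale $r=r_k$, for each index $q=(z,B)\in r\mathbb{Z}^n\times\mathcal{B}$, put
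\[
\eta_q(x)=\frac r2\,\chi\Big(\frac{x-z}{r}\Big)(x-z)^\top B(x-z),\qquad\zeta_q=\frac12\tr\big(a(z)D^2\eta_q\big).
\]
These functions are supported in $Q_z$, and $|D^l\eta_q|\leq C_lr^{3-l}$, $|D^l\zeta_q|\leq C_lr^{1-l}$. In a sum over $q$, the letter $z$ always denotes the first component of $q$. Consider the vectors
\[
Y_q=r^{-2}\Big(I_T(\zeta_q),\ -\int_0^T\nabla\zeta_q(X_t)\,dt\Big)\in\R\times\R^n ,
\]
of which only finitely many are non-zero. The first component is the gain from adding the bump. The second records its effect on the gradient along the path. The next lemma shows that these two effects cannot cancel, even if they are weighted with the benefit of hindsight, provided that the weights vary slowly.

\begin{lemma}\label{lem:nondeg}
There are constants $c_0,\vartheta>0$ and a random set $\mathcal{E}'$ with $\sum_{k\in\mathcal{E}'}1/g_k<\infty$ a.s., such that the following holds for $k\notin\mathcal{E}'$. For every function $v:\R^n\to\R\times\R^n$ with $1\leq|v|\leq2$ and Lipschitz constant at most $\vartheta/r_k$,
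\[
r_k^2\sum_q|v(z)\cdot Y_q|\geq c_0\,g_k^{-1/2}.
\]
\end{lemma}

\begin{proof}
Write $r=r_k$ and $g=g_k$.

\emph{Step 1: passing to martingales.} Define
\[
H_q(t)=r^{-2}\Big(\int_0^t\zeta_q(X)\,dX^1,\ \int_0^tD^2\eta_q(X)\,dX\Big).
\]
Its integrand with respect to $W$ is bounded by $Cr^{-1}\one_{Q_z}(X)$, so its bracket matrix satisfies $\tr\langle H_q\rangle_T\leq C\ell_z$. Apply It\^o's formula to $\nabla\eta_q(X)$ and use $|a(x)-a(z)|\leq Cr$ on $Q_z$. This gives
\begin{equation}\label{eq:YH}
\sum_q|Y_q-H_q(T)|\leq C\sum_z\big(\one_{Q_z}(X_0)+\one_{Q_z}(X_T)+r\ell_z\big)\leq Cr^{-1}.
\end{equation}

Let $Q'_z=z+[-r/2,r/2)^n$. For a constant vector $v=(v_0,v')$, while $X\in Q_z'$,
\[
v\cdot dH_q=r^{-1}\Big(\frac{v_0}{2}\tr(a(z)B)\,e_1+Bv'\Big)\cdot dX .
\]
Suppose that the vector in parentheses vanishes for all $B\in\mathcal{B}$, and hence for all symmetric $B$. The matrix $B=a(z)^{-1/2}\diag(1,\dots,1,1-n)a(z)^{-1/2}$ is invertible, as $n\geq2$, and satisfies $\tr(a(z)B)=0$. So $v'=0$, and then $B=\mathrm{Id}$ gives $v_0=0$. Since $a(z)$ stays in a compact set of positive definite matrices, we obtain the matrix inequality
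\begin{equation}\label{eq:bracket}
\sum_{B\in\mathcal{B}}\langle H_{(z,B)}\rangle_T\geq c\,r^{-2}\int_0^T\one_{Q'_z}(X_t)\,dt\cdot\mathrm{Id}.
\end{equation}

\emph{Step 2: moment sums.} Fix an integer $R$, to be chosen below, and partition $r\mathbb{Z}^n$ into cubic blocks $\Gamma$ of $R^n$ points. Introduce the matrix valued martingales
\[
G_q=H_qH_q^\top-\langle H_q\rangle,\qquad G_\Gamma=\sum_{q:\,z\in\Gamma}G_q .
\]
We claim that a.s., for all large $k\notin\mathcal{E}$, at time $T$,
\begin{equation}\label{eq:moments}
\sum_q|H_q|^2\leq Cr^{-2},\qquad\sum_q|H_q|^4\leq Cgr^{-2},\qquad\sum_\Gamma|G_\Gamma|^2\leq Cgr^{-2},
\end{equation}
with $C$ \emph{independent of $R$}. Here matrices carry the Frobenius norm.

Put $U=1+\sup_q(\sup_{t\leq T}|H_q(t)|+\ell_z^{1/2})$. By the BDG inequality and Lemma \ref{lem:occ}(ii),
\[
\E[U^{18}]\leq C+C\sum_z\E[\ell_z^9]\leq Cg^8r^{-2},
\]
and hence $\E[U^6]\leq Cr^{-1}$. An integral $\int_0^T\Theta_t\cdot dW_t$ with $|\Theta_t|\leq C_Rr^{-1}U^3$ therefore has second moment $O(r^{-3})$. As $\sum_kr_k<\infty$, a sequence of such integrals, one for each $k$, is a.s.\ $o(r^{-2})$.

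At any time at most $2^n|\mathcal{B}|$ of the $H_q$ have a non-zero integrand. By It\^o's formula, the preceding remark thus applies to each of
\begin{gather*}
\sum_q\big(|H_q|^2-\tr\langle H_q\rangle\big),\qquad\sum_h\big(h^4-6h^2\langle h\rangle+3\langle h\rangle^2\big),\\
\sum_q\big(|G_q|^2-[G_q]\big),\qquad\sum_\Gamma\big(|G_\Gamma|^2-[G_\Gamma]\big).
\end{gather*}
Here $h$ runs through the scalar components of all the $H_q$, and $[G]$ is the sum of the quadratic variations of the entries of $G$.

The first expression gives the first bound in \eqref{eq:moments}. Each summand of the second is at least $\frac12h^4-15\langle h\rangle^2$. So $\sum_q|H_q|^4\leq C\sum_z\ell_z^2+o(r^{-2})$, which gives the second bound for $k\notin\mathcal{E}$. The bounded number of non-zero integrands and the Cauchy--Schwarz inequality give $\sum_\Gamma[G_\Gamma]\leq2^n|\mathcal{B}|\sum_q[G_q]$. The last two expressions then yield
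\[
\sum_\Gamma|G_\Gamma|^2\leq C\sum_q|G_q|^2+o(r^{-2})\leq C\sum_q\big(|H_q|^4+\ell_z^2\big)+o(r^{-2}).
\]
This proves \eqref{eq:moments}.

\emph{Step 3: conclusion.} All processes are now evaluated at time $T$, and $k\notin\mathcal{E}$ is large. If $G_\Gamma\neq0$, the path enters some $Q_z$ with $z\in\Gamma$. The cube $\bigcup_{z\in\Gamma}Q'_z$, of volume $(Rr)^n$, then lies in $\Sa(2\sqrt nRr)$. By Lemma \ref{lem:occ}(i) there are at most $CR^{-2}r^{-2}/g$ such blocks. Hence, by \eqref{eq:moments} and Cauchy--Schwarz,
\[
\sum_\Gamma|G_\Gamma|\leq CR^{-1}r^{-2}.
\]
Given a function $v$ as in the statement, let $v_\Gamma$ be its value at some point of $\Gamma$. The cubes $Q_z'$ partition $\R^n$, so \eqref{eq:bracket} gives
\[
\sum_\Gamma\sum_{q:\,z\in\Gamma}(v_\Gamma\cdot H_q)^2\geq cTr^{-2}-4\sum_\Gamma|G_\Gamma|\geq(cT-CR^{-1})r^{-2}.
\]
Fix $R$ so large that the last parenthesis is positive. Replacing $v_\Gamma$ by $v(z)$ changes the square root of the left hand side by at most $\vartheta\sqrt nR\,(\sum_q|H_q|^2)^{1/2}\leq C\vartheta Rr^{-1}$. So for small $\vartheta$ the numbers $y_q=v(z)\cdot H_q$ satisfy $\sum y_q^2\geq cr^{-2}$. They also satisfy $\sum y_q^4\leq Cgr^{-2}$. By H\"older's inequality,
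\[
\sum_q|y_q|\geq\frac{(\sum y_q^2)^{3/2}}{(\sum y_q^4)^{1/2}}\geq c\,g^{-1/2}r^{-2}.
\]
The error \eqref{eq:YH} is of smaller order. The lemma follows, with $\mathcal{E}'$ the union of $\mathcal{E}$ and a finite random set which does not depend on $v$.
\end{proof}

We can now construct Lipschitz functions which collect a gain of order $1/g_k$ at the $k$-th scale.

\begin{lemma}\label{lem:construct}
There are random smooth functions $f_0=0,f_1,f_2,\dots$, taking values in a deterministic countable set, and an a.s.\ finite random variable $Z$ such that
\[
|f_k|\leq C,\qquad|\nabla f_k|<1,\qquad|D^2f_k|\leq r_k^{-1},\qquad\|f_k\|_{C^m}\leq Cr_k^{-m},
\]
and $I_T(f_k)\geq c\sum_{l=1}^k1/g_l-Z$ for all $k$.
\end{lemma}

\begin{proof}
We shall increase the penalized gain
\[
\Phi(f)=I_T(f)+\int_0^T\log\big(1-|\nabla f(X_t)|^2\big)\,dt\ \leq\ I_T(f).
\]
Choose $C_1$ such that $2\sum_q(|\nabla\zeta_q|+r|D^2\zeta_q|)\leq C_1$ everywhere and at every scale. Let $\varepsilon>0$ be a small deterministic constant and $\varepsilon_k=\varepsilon g_k^{-1/2}$. We maintain the induction hypothesis
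\begin{equation}\label{eq:induction}
w_k:=1-|\nabla f_k|^2>0,\qquad|D^2f_k|\leq8C_1\varepsilon_kr_k^{-1}w_k\quad\text{on }\R^n .
\end{equation}

Given $f_{k-1}$, write $r=r_k$, $F=\nabla f_{k-1}$, $w=w_{k-1}$ and $v=(w,2F)$. Using the bumps of scale $r$, define
\[
f_k=f_{k-1}+h,\qquad h=\varepsilon_k\sum_q\varsigma_q\,w(z)\,\zeta_q,\qquad\varsigma_q=\sgn(v(z)\cdot Y_q),
\]
with $\sgn0=0$. Only finitely many signs are non-zero, so $f_k$ has countably many possible values.

Let us verify \eqref{eq:induction}. Since $g_k\leq2g_{k-1}$, we have $\varepsilon_{k-1}/r_{k-1}\leq\frac34\varepsilon_k/r$. Hence
\begin{equation}\label{eq:old}
|DF|\leq6C_1\varepsilon_kr^{-1}w,\qquad|\nabla\log w|\leq12C_1\varepsilon_kr^{-1}.
\end{equation}
For small $\varepsilon$ it follows that
\begin{equation}\label{eq:freeze}
w(z)\leq2w(x),\qquad\Big|\frac{w(z)}{w(x)}F(x)-F(z)\Big|\leq C\varepsilon_k,\qquad x\in Q_z,
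\end{equation}
with $C$ independent of $\varepsilon$. Thus $|\nabla h|+r|D^2h|\leq C_1\varepsilon_kw$. In particular $|w_k-w|\leq3C_1\varepsilon_kw\leq w/8$ for small $\varepsilon$. Therefore $w_k>0$ and
\[
|D^2f_k|\leq7C_1\varepsilon_kr^{-1}w\leq8C_1\varepsilon_kr^{-1}w_k .
\]
This proves \eqref{eq:induction}. The stated bounds on $f_k$ follow from \eqref{eq:induction} and $|D^lh|\leq C_lr^{1-l}$.

Next we estimate the change of $\Phi$. Using $\log(1-y)\geq-y-y^2$ for $|y|\leq1/8$, and then \eqref{eq:freeze}, we get pointwise
\[
\log\frac{w_k}{w}\geq-\frac{2F\cdot\nabla h}{w}-C\varepsilon_k^2\geq-\varepsilon_k\sum_q\varsigma_q\,2F(z)\cdot\nabla\zeta_q-C\varepsilon_k^2 .
\]
Integrate along the path and add $I_T(h)$. By the definitions of $Y_q$ and $\varsigma_q$,
\begin{equation}\label{eq:gain}
\Phi(f_k)-\Phi(f_{k-1})\geq\varepsilon_kr^2\sum_q|v(z)\cdot Y_q|-C_2\varepsilon_k^2,
\end{equation}
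where $C_2$ does not depend on $\varepsilon$ or $k$.

We have $|v|=1+|F|^2\in[1,2]$, and by \eqref{eq:old} the Lipschitz constant of $v$ is at most $24C_1\varepsilon/r$. Take $\varepsilon$ so small that also $24C_1\varepsilon\leq\vartheta$ and $C_2\varepsilon\leq c_0/2$. By Lemma \ref{lem:nondeg}, the right hand side of \eqref{eq:gain} is at least $c_0\varepsilon/(2g_k)$ for $k\notin\mathcal{E}'$. For $k\in\mathcal{E}'$ it is at least $-C_2\varepsilon^2/g_k$. Summing over $k$ and using $\sum_{k\in\mathcal{E}'}1/g_k<\infty$ completes the proof.
\end{proof}

A general modulus is handled by averaging these functions.

\begin{proposition}\label{prop:lower}
Let $n\geq2$ and $\Lambda(0)=\infty$. Then, almost surely,
\[
\liminf_{N\to\infty}\frac{1}{\Lambda(1/N)}\sup_{f\in\CC^\omega}I_T^N(f)\geq c .
\]
Moreover, there is a deterministic countable set of smooth functions in $\CC^\omega$ on which $I_T$ is a.s.\ unbounded from above.
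\end{proposition}

\begin{proof}
There is a finite measure $\lambda$ on $[0,\infty)$ with
\[
\omega(s)=\int\min(1,s/u)\,\lambda(du),
\]
where $s/0=\infty$. Indeed, take $\lambda=\delta_0$ if $\omega\equiv1$, and $\lambda(du)=-u\,\omega''(du)$ otherwise.

Fix $l\geq1$. Let $k(u)$ be the largest $k\leq l$ with $r_k\geq u$, and $k(u)=0$ if $u>1$. Put $F_l=\int f_{k(u)}\,\lambda(du)$. This is a deterministic linear combination of $f_1,\dots,f_l$. Since
\[
|\nabla f_{k(u)}(x)-\nabla f_{k(u)}(y)|\leq2\min(1,|x-y|/u),
\]
we have $F_l/C\in\CC^\omega$. Also $\|F_l\|_{C^m}\leq Cr_l^{-m}$. Splitting the next integral at $s=u$ and using $g\geq1$, we see that
\[
\int_{r_l}^1\frac{\min(1,s/u)}{s\,g(s)}\,ds\leq2+\sum_{k=1}^{k(u)}\frac1{g_k}.
\]
Integrating against $\lambda$ and applying Lemma \ref{lem:construct} gives $I_T(F_l)\geq c\Lambda(r_l)-Z'$, with a finite $Z'$ independent of $l$. This proves the second assertion.

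For the first, take the largest $l$ with $r_l\geq N^{-\alpha}$. By \eqref{eq:discr}, $I_T^N(F_l)=I_T(F_l)+o(1)$. As $\omega/g$ is non-decreasing, $u\mapsto\Lambda(e^{-u})$ is concave, and it vanishes at zero. Hence $\Lambda(r_l)\geq\Lambda(N^{-\alpha})-C\geq\alpha\Lambda(1/N)-C$.
\end{proof}

\subsection{The high frequency limit}

We now return to portfolios. Theorem \ref{th:intro} is the case $\omega\equiv1$ of the following result.

\begin{theorem}\label{th:fixed}
Let Assumption \ref{ass:local} hold, let $T>0$ and $M>1$, and let $\omega$ be a modulus.
\begin{enumerate}
\item[(i)] If $\Lambda(0)<\infty$, then $(t,\pi)\mapsto\log V_t^\pi$ has a continuous version on $[0,T]\times\LL^{M,\omega}$, and a.s.\ $\log V_T^{\pi,N}\to\log V_T^\pi$ uniformly in $\pi$. In particular $V_T^{*,N}\to V_T^*\in(0,\infty)$ a.s.
\item[(ii)] If $\Lambda(0)=\infty$, then a.s.\ $\log V_T^{*,N}\asymp\Lambda(1/N)$ and $V_T^*=\infty$.
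\end{enumerate}
\end{theorem}

\begin{proof}
By Remark \ref{rem:reduction} we may assume the standard case. Part (i) and the upper bound in (ii) follow from \eqref{eq:wealth}, Lemma \ref{lem:taylor}, \eqref{eq:toC} and Proposition \ref{prop:upper}, applied to each coordinate of $X$.

If $\Lambda(0)=\infty$, then $n\geq2$. For $f\in\CC^\omega$ let $\pi$ be the map in \eqref{eq:fromC}. On the event $\sup_{t\leq T}|X_t|<R$, Lemma \ref{lem:taylor} gives
\[
\log V_T^{\pi,N}=\epsilon_RI_T^N(f)+O(1),
\]
uniformly in $f$ and $N$. Likewise, \eqref{eq:wealth} gives $\log V_T^\pi=\epsilon_RI_T(f)+O(1)$ on the countable set of Proposition \ref{prop:lower}. That proposition now yields the remaining assertions on this event, and we let $R\to\infty$.
\end{proof}

\begin{remark}
Formula \eqref{eq:wealth} holds for any predictable long-only weights, including those of an investor who trades only at the dates $t_l$. In the standard case it gives $\E[(\log V_T)^2]\leq C$ for all such strategies. By Remark \ref{rem:reduction}, their logarithmic wealths form a tight family under Assumption \ref{ass:local}. So in case (ii) knowledge of the model does not help to close the gap to $\log V_T^{*,N}$.
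\end{remark}

\section{The three growth rates -- the continuous time case}\label{sec:4}

\subsection{The universal and the log-optimal portfolio}

For the long run we need global control of the coefficients.

\begin{assumption}\label{ass:global}
In addition to Assumption \ref{ass:local}, $a$ is globally Lipschitz, $a$ and $a^{-1}$ are bounded, and $\beta_t=b(X_t)$ for a bounded Borel function $b$. The process $X$ is stationary and ergodic, with marginal law $\varrho$.
\end{assumption}

Let $\bar\Psi$ denote the first $n$ components of $\Psi$, and put
\[
\gamma(x,p)=(p-\bar\Psi(x))\cdot b(x)+\frac12\tr\Big(\big(\Sigma(p)-\Sigma(\bar\Psi(x))\big)a(x)\Big).
\]
Consider a predictable long-only strategy whose first $n$ weights are $p_t$. Expanding $\log\mu^d$ in \eqref{eq:wealth}, we find
\begin{equation}\label{eq:growth}
\log V_T=\int_0^T\gamma(X_t,p_t)\,dt+\int_0^T(p_t-\bar\Psi(X_t))\cdot\sqrt{a(X_t)}\,dW_t .
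\end{equation}
Both integrands are bounded, uniformly over all such strategies. So the martingale is a.s.\ $o(T)$, and $\E[\sup_{t\leq T}V_t^2]$ is bounded uniformly over the strategies.

The function $\gamma$ is strictly concave in $p$. Its maximizer $\hat p(x)$ over the long-only weights defines the long-only \emph{log-optimal portfolio}, with wealth $\hat V$. By \eqref{eq:growth} and the ergodic theorem, this portfolio and a fixed map $\pi$ have the a.s.\ growth rates
\[
\hat L=\int\gamma(x,\hat p(x))\,\varrho(dx),\qquad L^\pi=\int\gamma(x,p(x))\,\varrho(dx),
\]
and every long-only strategy satisfies $\limsup_T\frac1T\log V_T\leq\hat L$. The function $\pi\mapsto L^\pi$ is Lipschitz for the uniform norm. We put $L^{M,\omega}=\max_{\pi\in\LL^{M,\omega}}L^\pi$.

For a probability measure $\nu$ on $\bigcup_M\LL^{M,\omega}$, the \emph{universal portfolio} has wealth
\[
V_T(\nu)=\int V_T^\pi\,\nu(d\pi).
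\]
Here we use a jointly measurable version of $V_t^\pi$, namely the continuous one if $\Lambda(0)<\infty$. By the moment bound above, $V_T(\nu)$ is a.s.\ finite. By the stochastic Fubini theorem it is the wealth of the long-only strategy $\int\pi(\mu_t)V_t^\pi\,\nu(d\pi)/V_t(\nu)$.

\subsection{The integral test for equal growth rates}

The next theorem contains Theorem \ref{th:intro2}. We write $V_T^{*,M}$ for $V_T^*$ to display the dependence on $M$.

\begin{theorem}\label{th:long}
Let Assumption \ref{ass:global} hold and let $\omega$ be a modulus. For $M>1$ let $\nu^M$ be a probability measure with full support on $\LL^{M,\omega}$, and put $\nu=\sum_{M=2}^\infty2^{1-M}\nu^M$.
\begin{enumerate}
\item[(i)] If $\Lambda(0)<\infty$, then for each $M>1$, almost surely,
\begin{equation}\label{eq:cover}
\lim_{T\to\infty}\frac1T\log V_T^{*,M}=\lim_{T\to\infty}\frac1T\log V_T(\nu^M)=L^{M,\omega}.
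\end{equation}
Moreover, almost surely,
\begin{equation}\label{eq:three}
\lim_{M\to\infty}L^{M,\omega}=\lim_{T\to\infty}\frac1T\log V_T(\nu)=\lim_{T\to\infty}\frac1T\log\hat V_T=\hat L .
\end{equation}
\item[(ii)] If $\Lambda(0)=\infty$, then $V_T(\nu^M)<\infty=V_T^{*,M}$ a.s., for each $T>0$ and $M>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) follows from Theorem \ref{th:fixed}(ii). For (i), use the continuous version from Theorem \ref{th:fixed}(i). For integers $i\geq0$ and $\eta>0$ put
\[
D_i(\eta)=\sup\Big\{\Big|\log\frac{V_t^\pi}{V_i^\pi}-\log\frac{V_t^{\pi'}}{V_i^{\pi'}}\Big|:\ t\in[i,i+1],\ \pi,\pi'\in\LL^{M,\omega},\ \|\pi-\pi'\|_\infty\leq\eta\Big\}.
\]
By continuity the supremum may be taken over a countable set, so $(D_i(\eta))_{i\geq0}$ is stationary. By compactness, $D_0(\eta)\downarrow0$ as $\eta\downarrow0$.

Girsanov's theorem provides a measure $\mathbb{Q}$ under which $X$ is standard on $[0,1]$. As the drift is bounded, $d\PP/d\mathbb{Q}\in L^2(\mathbb{Q})$. By \eqref{eq:wealth} and Proposition \ref{prop:upper} we have $D_0(\eta)\in L^2(\mathbb{Q})$, and hence $D_0(\eta)\in L^1(\PP)$. Let $\mathcal{I}$ be the $\sigma$-field of events invariant under the unit time shift. Birkhoff's theorem gives
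\[
\limsup_{T\to\infty}\frac1T\sup_{\|\pi-\pi'\|_\infty\leq\eta}|\log V_T^\pi-\log V_T^{\pi'}|\leq\E[D_0(\eta)\mid\mathcal{I}],
\]
and the right hand side tends to zero a.s.\ along $\eta=1/j$. Applying $\frac1T\log V_T^\pi\to L^\pi$ to the points of a finite $\eta$-net, we conclude that
\[
\sup_{\pi\in\LL^{M,\omega}}\Big|\frac1T\log V_T^\pi-L^\pi\Big|\longrightarrow0\qquad\text{a.s.}
\]
For every $\epsilon>0$, the set of $\pi$ with $L^\pi>L^{M,\omega}-\epsilon$ is open and non-empty, so it has positive $\nu^M$-measure. This proves \eqref{eq:cover}.

Every smooth map from the closed simplex into $\Delta^d$ belongs to $\LL^{M,\omega}$ for large $M$. The corresponding functions $p$ approximate $\hat p$ in $L^1(\varrho)$, so $L^{M,\omega}\uparrow\hat L$. Since $V_T(\nu)\geq2^{1-M}V_T(\nu^M)$, the lower growth rate of $V(\nu)$ is at least $\hat L$. Its upper growth rate is at most $\hat L$, because it is the wealth of a long-only strategy. This proves \eqref{eq:three}.
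\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:occ}}

In the standard case the generator $\frac12\tr(aD^2)$ can be written in divergence form with a bounded first order term. Aronson's two-sided Gaussian estimates \cite[Theorem 7]{A68} therefore apply to the transition density $\mathfrak{p}_t$. We only need the following consequence: for $0<t\leq T+1$,
\begin{equation}\label{eq:aronson}
\mathfrak{p}_t(x,y)\leq Ct^{-n/2},\qquad\text{and}\qquad\mathfrak{p}_t(x,y)\geq ct^{-n/2}\ \text{ if }|x-y|\leq\sqrt t .
\end{equation}

\begin{proof}
\emph{The variable $\Xi$ and assertion (i).} We have $|\Sa(1)|\leq C(1+\sup_{t\leq T}|X_t-X_0|)^n$, which is square integrable. This settles $n=1$. For $n\geq2$ it then suffices, by monotonicity, to consider $r=r_k$ with $k\geq4$.

Put $\tau=r$ if $n=2$ and $\tau=r^2$ if $n\geq3$. Let $v_i$ be the volume of the $r$-neighborhood of the path over $[i\tau,(i+1)\tau]$. By the BDG inequality, $\E[v_i^2\mid\mathcal{F}_{i\tau}]\leq C\tau^n$. We claim that
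\begin{equation}\label{eq:piece}
\E[v_i\mid\mathcal{F}_{i\tau}]\leq C\tau r^{n-2}/g(r).
\end{equation}
For $n\geq3$ this follows from the second moment bound. Let $n=2$. Once the path has reached the disc of radius $r$ around $x$, the expected time it spends there during the next $\tau$ units of time is at least $\int_{4r^2}^\tau cr^2t^{-1}dt\geq cr^2g(r)$, by \eqref{eq:aronson}. On the other hand, the time spent in this disc during $[i\tau,(i+2)\tau]$ has integral $Cr^2\tau$ with respect to $x$. The strong Markov property gives \eqref{eq:piece}.

Summing over $0\leq i<T/\tau$, we obtain
\[
r^{2-n}g(r)|\Sa(r)|\leq C+r^{2-n}g(r)\Big|\sum_i\big(v_i-\E[v_i\mid\mathcal{F}_{i\tau}]\big)\Big| .
\]
By orthogonality, the last term has second moment at most $Cr^{4-2n}g(r)^2\tau^{n-1}\leq Crg(r)^2$. This is summable over $r=r_k$, which proves both $\Xi\in L^2$ and (i).

\emph{Assertion (ii).} From any starting point, the expected time spent before $T+1$ in a given ball of radius $2\sqrt nr$ is at most
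\begin{equation}\label{eq:green}
\int_0^{T+1}\min(1,Cr^nt^{-n/2})\,dt\leq Cr^2g(r).
\end{equation}
Write $\ell_z^\kappa$ as $\kappa!$ times an integral over ordered times, and apply the Markov property and \eqref{eq:green} to the last $\kappa-1$ of them.

\emph{Assertion (iii).} Let $r=r_k$, $g=g_k$, and now $\tau=k^{-4}$. Let $E_{s,t}$ be the indicator of $|X_t-X_s|\leq2\sqrt nr$, and put $Z_s=\int_s^{s+\tau}E_{s,t}\,dt$. Then
\[
\sum_z\ell_z^2\leq Cr^{-4}\Big(\int_0^T\E[Z_s\mid\mathcal{F}_s]\,ds+|D|+D'\Big),
\]
where
\[
D=\int_0^T\big(Z_s-\E[Z_s\mid\mathcal{F}_s]\big)ds,\qquad D'=\iint_{s\geq0,\ s+\tau<t\leq T}E_{s,t}\,ds\,dt .
\]
As in (ii), $\E[Z_s\mid\mathcal{F}_s]\leq Cr^2g$ and $\E[Z_s^2]\leq Cr^4g^2$. The values of the integrand of $D$ at times more than $\tau$ apart are uncorrelated, so $\E|D|\leq Ck^{-2}r^2g$. By \eqref{eq:aronson}, $\E[D']\leq Cr^n\int_\tau^{T+1}t^{-n/2}dt$. If the constant defining $\mathcal{E}$ is large enough, Markov's inequality gives
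\[
\PP[k\in\mathcal{E}]\leq\PP\big[|D|+D'>r^2g\big]\leq Ck^{-2}+
\begin{cases}Ck^{-1}\log(ek),&n=2,\\ C(2^{-k}k^2)^{n-2},&n\geq3.\end{cases}
\]
Since $g_k\geq ck$ for $n=2$, in both cases $\sum_k\PP[k\in\mathcal{E}]/g_k<\infty$. This proves (iii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKT} M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 4:259--264, 1984.

\bibitem{ACLP} A.~L.~Allan, C.~Cuchiero, C.~Liu and D.~J.~Pr\"omel. Model-free portfolio theory: a rough path approach. \emph{Math. Finance}, 33, 2023. arXiv:2109.01843.

\bibitem{A68} D.~G.~Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa (3)}, 22:607--694, 1968.

\bibitem{C91} T.~M.~Cover. Universal portfolios. \emph{Math. Finance}, 1:1--29, 1991.

\bibitem{CSW} C.~Cuchiero, W.~Schachermayer and T.-K.~L.~Wong. Cover's universal portfolio, stochastic portfolio theory and the num\'eraire portfolio. \emph{Math. Finance}, 29:773--803, 2019. arXiv:1611.09631.

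\bibitem{F02} E.~R.~Fernholz. \emph{Stochastic Portfolio Theory}. Springer, 2002.

\bibitem{FGGT} F.~Flandoli, M.~Gubinelli, M.~Giaquinta and V.~M.~Tortorelli. Stochastic currents. \emph{Stochastic Process. Appl.}, 115:1583--1601, 2005.

\bibitem{FGR} F.~Flandoli, M.~Gubinelli and F.~Russo. On the regularity of stochastic currents, fractional Brownian motion and applications to a turbulence model. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 45, 2009. arXiv:math/0703100.

\bibitem{J92} F.~Jamshidian. Asymptotically optimal portfolios. \emph{Math. Finance}, 2:131--150, 1992.

\bibitem{LG} J.-F.~Le~Gall. Some properties of planar Brownian motion. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XX}, Lecture Notes in Math. 1527. Springer, 1992.

\bibitem{L98} T.~J.~Lyons. Differential equations driven by rough signals. \emph{Rev. Mat. Iberoamericana}, 14:215--310, 1998.

\bibitem{M98} C.~T.~McMullen. Lipschitz maps and nets in Euclidean space. \emph{Geom. Funct. Anal.}, 8:304--314, 1998.

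\bibitem{NN} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{S22} I.~Sauzedde. L\'evy area without approximation. arXiv:2101.03992, 2021.

\bibitem{SY} B.~Schapira and R.~Young. Windings of planar random walks and averaged Dehn function. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 47, 2011. arXiv:0807.2192.

\bibitem{W94} W.~Werner. Sur les points autour desquels le mouvement brownien plan tourne beaucoup. \emph{Probab. Theory Related Fields}, 99:111--144, 1994.

\bibitem{W15} T.-K.~L.~Wong. Universal portfolios in stochastic portfolio theory. arXiv:1510.02808, 2015.

\end{thebibliography}

\end{document}
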